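\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm,upgreek}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\usepackage[top=2cm,bottom=2cm,left=2.2cm,right=2.2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Mirr}{\M_d^{\textnormal{irr}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lazy}{\mathcal{L}}
\newcommand{\cache}{\mathcal{C}}
\newcommand{\gammaps}{\gamma_{\textnormal{ps}}}
\newcommand{\thit}{t_{\mathsf{hit}}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\loss}{loss}
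\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{\vspace{-2cm}On the best substitute for the lazy version\\ of an unknown Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The lazy version of an unknown irreducible Markov chain on $d$ states is ergodic, has the same stationary distribution, and can be simulated from a single trajectory at constant cost per step. We ask which transformation with these properties yields the largest pseudo spectral gap. Compared with the best transformation for the chain at hand, laziness can lose a factor of order $d$. We construct a single transformation, based on the least-recently-used caching rule, that loses a factor $O(\ln d)$ on every chain, and we prove that this order is optimal. Here the cost is averaged over the stationary distribution. If it must be bounded from every initial state, then the order $d$ attained by laziness is optimal.
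\end{abstract}

\section{Introduction}

Many guarantees for inference from a single trajectory of a Markov chain are expressed through the pseudo spectral gap $\gammaps$ of \citet{paulin}, which vanishes for periodic chains. \citet{fried} extended several of them to all irreducible chains $M$ by passing to the $\alpha$-lazy version $\lazy_\alpha(M)=\alpha I+(1-\alpha)M$. This map retains the stationary distribution, can be inverted, and can be simulated cheaply by someone who sees a trajectory of $M$ without knowing $M$. The resulting sample complexities involve $1/\gammaps(\lazy_\alpha(M))$.

Their framework allows an arbitrary transformation $\varphi$, so one may try to choose it well. Let us call $\varphi$ \emph{admissible} if it preserves the stationary distribution of every irreducible chain on $d$ states and if one algorithm, for all such $M$, turns a trajectory of $M$ into a trajectory of $\varphi(M)$. It has \emph{cost} at most $C$ if, for every $M$ started from stationarity, $n$ simulated steps use at most $Cn$ observed steps in expectation. It has \emph{uniform cost} at most $C$ if this holds from every initial state (see Definition \ref{def:adm}). Throughout, $C\geq1$. We ask:
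\begin{enumerate}
\item[(a)] How large can $\gammaps(\varphi(M))$ be at constant cost, if $\varphi$ may be tailored to $M$?
\item[(b)] How much of this is lost by always choosing laziness?
\item[(c)] How much must be lost by any single choice of $\varphi$?
\end{enumerate}

The answer to (a) serves as our benchmark. It is the singular value gap $\sigma(M)$ of \citet{chatterjee}, that is, the second smallest singular value of $I-M$ in $\ell^2(\pi)$, where $\pi$ is the stationary distribution. We write $\Mirr$ for the set of irreducible chains on $d\geq2$ states.

\begin{theorem}\label{thm:bench}
Let $M\in\Mirr$. Every admissible $\varphi$ of cost at most $C$ satisfies
$$\gammaps(\varphi(M))\leq 4\cdot10^5\,C\,\sigma(M),$$
and some admissible $\varphi$ of uniform cost at most $1$ satisfies $\gammaps(\varphi(M))\geq\sigma(M)/12$.
\end{theorem}

Accordingly, we measure a transformation by
$$\loss(\varphi)=\sup_{M\in\Mirr}\frac{\sigma(M)}{\gammaps(\varphi(M))}.$$
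The next theorem answers (b). Its lower bound covers, among others, every map $M\mapsto\sum_k\nu_kM^k$, where $\nu$ is a distribution on the nonnegative integers with mean at most $C$.

\begin{theorem}\label{thm:lazy}
We have $\loss(\lazy_{1/2})\leq64(d+2)$. Every admissible $\varphi$ of uniform cost at most $C$ has $\loss(\varphi)\geq d/(7C)$.
\end{theorem}

To do better, the algorithm has to adapt to the time scale of the chain without disturbing a stationary distribution that it does not know. We achieve this by counting distinct states instead of steps. For $1\leq k<d$ let
\begin{equation}\label{eq:T}
T_k=\min\{t\geq1\mid X_t=X_0\text{ or }|\{X_1,\ldots,X_t\}|=k\},\qquad \Lambda_k(M)(i,j)=\PP_i(X_{T_k}=j).
\end{equation}
If the states are viewed as requests to a least-recently-used cache of size $k$, then $T_k$ is the time at which $X_0$ is requested again or evicted. We shall see that, for every $M$, this stopping rule preserves $\pi$ and $\E_\pi T_k=k$. Set
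\begin{equation}\label{eq:w}
H=\sum_{k=1}^d\frac1k,\qquad w_k=\frac1{2Hk^2}\quad(2\leq k<d),\qquad w_1=1-\sum_{k=2}^{d-1}w_k,
\end{equation}
and define the \emph{cache version of} $M$ by
$$\cache(M)=\frac12I+\frac12\sum_{k=1}^{d-1}w_k\Lambda_k(M).$$
Our two principal results answer (c).

\begin{theorem}\label{thm:cache}
The map $\cache$ is admissible with cost at most $1$. It is injective, preserves reversibility, and its values are ergodic. There is a universal constant $c>0$ such that
$$\gammaps(\cache(M))\geq\frac{c\,\sigma(M)}{\ln d}\qquad\text{for every }M\in\Mirr.$$
\end{theorem}

\begin{theorem}\label{thm:lower}
There is a universal constant $c>0$ such that every admissible $\varphi$ of cost at most $C$ has $\loss(\varphi)\geq c\ln d/C$.
\end{theorem}

Thus, at cost $1$, the least possible loss is of order $\ln d$, and at uniform cost $1$ it is of order $d$. The lower bounds allow algorithms that look ahead, have unlimited memory and treat different states differently.

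Section \ref{sec:prelim} fixes the model and establishes the basic properties of $\cache$. The four theorems are proved in Section \ref{sec:main}. Section \ref{sec:cost} shows that an arbitrary initial state adds only a hitting time to the cost of $\cache$. Three auxiliary proofs are deferred to the Appendix.

\subsection{Related literature}

\citet{fried} ask whether transformations other than $\lazy_\alpha$ can be used, and give conditions under which estimators and testers can be pulled back through them. Their quantitative results concern $\lazy_\alpha$ only. To our knowledge, optimization over the transformation has not been considered.

That $1/\sigma(M)$ governs the relaxation of time averages is known from \citet{chatterjee}, \citet{xu} and \citet[Theorem 7]{eberle}. \citet{hermon} relates a time-averaged relaxation time to hitting times of large sets. The second half of Theorem \ref{thm:bench} is a restatement of this known principle, and Lemma \ref{lem:sets} is a variant of Hermon's characterization. In these works the averaging window is tuned to the chain. Without tuning, \citet[Theorem 1.3]{chatterjee} gives $\gammaps(\lazy_{1/2}(M))\geq\sigma(M)^2/8$, which has the right order on the directed cycle. Heavy-tailed mixtures of powers are a known means of forcing a spectrum into a sector \citep{dungey}, but by Theorem \ref{thm:lazy} those of bounded mean have loss of order at least $d$. At the other extreme, \citet{lovasz} and \citet{propp} draw an exact stationary sample from an unknown chain, at a cost per sample governed by its hitting or cover time.

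Several classical ideas enter the proofs. The recency list of Lemma \ref{lem:cache} is the stack of \citet{mattson}, and the counting argument there is of the kind that proves the recurrence formula of \citet{kac}. The sector bound used for laziness is the numerical range form of the eigenvalue bound of \citet{dmitriev}; it comes from a decomposition into cycles, as in \citet{mathieu}. Lemma \ref{lem:gp} rests on a discrete form of the Gearhart--Pr\"uss theorem of \citet{wei}, which was applied to Markov processes by \citet{eberle}. Our key estimate, Lemma \ref{lem:sector}, was suggested by the fact that the area enclosed by a closed curve is bounded by a multiple of its \citet{douglas} energy. We prove an analogue for trajectories, in which the distance between two times is the number of distinct states seen between them.

\section{Preliminaries}\label{sec:prelim}

\subsection{Markov chains}

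The state space is $[d]=\{1,\ldots,d\}$, and $\M_d$ is the set of row-stochastic matrices on it. We write $J$ for the matrix with all entries $1/d$, and $\uppi=3.14\ldots$ to distinguish the number from the stationary distribution $\pi$. Subscripts on $\PP$ and $\E$ indicate the initial state or distribution.

Let $P\in\M_d$ have a positive stationary distribution $\pi$. For $f,g\colon[d]\to\mathbb{C}$ put $\ip fg=\sum_i\pi(i)f(i)\overline{g(i)}$ and $\|f\|^2=\ip ff$. The matrix $P$ is a contraction of the space $\ell^2_0$ of mean zero functions, and $\|\cdot\|_0$ denotes the operator norm on this space. Then
$$\gammaps(P)=\max_{k\geq1}\frac{1-\|P^k\|_0^2}{k}\in[0,1],\qquad \sigma(P)=\min_{f\in\ell^2_0,\ \|f\|=1}\|(I-P)f\|\in[0,2],$$
and $\sigma(P)>0$ if $P$ is irreducible. We shall use
\begin{equation}\label{eq:decay}
\|P^n\|_0^2\leq e^{1-n\gammaps(P)},\qquad \Big\|\sum_{s=0}^{n-1}P^s\Big\|_0\leq\frac2{\sigma(P)}.
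\end{equation}
For the first inequality, if $\gamma=\gammaps(P)$ is attained at $k$, then $\|P^n\|_0^2\leq(1-k\gamma)^{\lfloor n/k\rfloor}\leq e^{-(n-k)\gamma}$ and $k\gamma\leq1$. The second follows from $(I-P)\sum_{s<n}P^s=I-P^n$.

Call $A\subseteq[d]$ \emph{small} if $0<\pi(A)\leq1/2$. Let $\pi_A=\pi(\cdot\mid A)$, and let $p_P(A,t)$ be the probability that the chain $P$, started from $\pi_A$, lies in $A$ at all times $0,\ldots,t$. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:sets}
Let $P\in\Mirr$.
\begin{enumerate}
\item[(a)] For $t=\lfloor10^{-4}/\sigma(P)\rfloor$ there is a small set $A$ with $p_P(A,t)\geq7/8$.
\item[(b)] If $A$ is small and $p_P(A,t)\geq3/4$, then $\sigma(P)\leq8/(t+1)$.
\end{enumerate}
\end{lemma}

We say that $P$ is \emph{$K$-sectorial} if $|\im\ip{Pf}f|\leq K\re\ip{(I-P)f}f$ for all $f\colon[d]\to\mathbb{C}$.

\begin{lemma}\label{lem:gp}
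If $P\in\Mirr$ is $K$-sectorial, then $\gammaps(\lazy_{1/2}(P))\geq\dfrac{\sigma(P)}{64(K+2)}$.
\end{lemma}

\subsection{Admissible transformations}

\begin{definition}\label{def:adm}
A \emph{simulator} has an independent random seed, reads states $X_0,X_1,\ldots$ in order and writes states $Y_0=X_0,Y_1,\ldots$. Let $N_n$ be the index of the last state read when $Y_n$ is written. Formally, $0=N_0\leq N_1\leq\cdots$, and each event $\{N_n=t,Y_n=j\}$ is determined by the seed and $X_0,\ldots,X_t$.

A map $\varphi\colon\Mirr\to\M_d$ is \emph{admissible with cost at most $C$} if there is a simulator such that, for every $M\in\Mirr$ with stationary distribution $\pi$:
\begin{enumerate}
\item[(i)] $\pi\varphi(M)=\pi$;
\item[(ii)] if $X$ is a trajectory of $M$ from any initial state, then every $N_n$ is almost surely finite and $Y$ is a trajectory of $\varphi(M)$;
\item[(iii)] $\E_\pi N_n\leq Cn$ for all $n$.
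\end{enumerate}
It has \emph{uniform cost at most $C$} if (iii) can be replaced by $\E_iN_n\leq Cn$ for all $i$ and $n$.
\end{definition}

Condition (i) prevents a simulator from writing a state that it has not seen.

\begin{lemma}\label{lem:seen}
For a simulator as above, $Y_n\in\{X_0,\ldots,X_{N_n}\}$ almost surely.
\end{lemma}

\begin{proof}
Otherwise there are a word $i_0\cdots i_t$, a state $j$ not occurring in it, and a set of seeds of probability $p>0$ for which this input gives $N_n=t$ and $Y_n=j$. Let $\nu$ be uniform on the letters of the word. Consider the chain all of whose rows equal $(1-\eta)\nu+\eta(1/d,\ldots,1/d)$, started from stationarity. By (i) and (ii),
$$\eta/d=\PP(Y_n=j)\geq p\big((1-\eta)/d\big)^{t+1},$$
which is false for small $\eta>0$.
\end{proof}

\subsection{The cache version of a Markov chain}\label{sec:cache}

Fix $M\in\Mirr$ and a two-sided stationary trajectory $(X_t)_{t\in\Z}$. Let $V_k(s)>s$ be the time at which the rule \eqref{eq:T} stops when started at time $s$, so that $V_k(0)=T_k$. The \emph{recency list} $x_1,\ldots,x_d$ consists of the states in the order of their first appearance in $X_{-1},X_{-2},\ldots$. Define $D\in[d]$ by $X_0=x_D$.

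\begin{lemma}\label{lem:cache}
Let $1\leq k<d$.
\begin{enumerate}
\item[(a)] Almost surely, for every $t$, exactly $k-1$ times $s<t$ satisfy $V_k(s)>t$.
\item[(b)] The pairs $(X_0,X_{T_k})$ and $(x_{\min\{k,D\}},X_0)$ have the same law. In particular, $\pi\Lambda_k(M)=\pi$.
\item[(c)] $\E\sum_{t=0}^{T_k-1}g(X_t)=k\sum_i\pi(i)g(i)$ for every $g$. In particular, $\E T_k=k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s_j<0$ be the time of the last visit to $x_j$ before time $0$. For $s<0$, we have $V_k(s)\geq0$ if and only if the set $\{X_{s+1},\ldots,X_{-1}\}$ omits $X_s$ and has fewer than $k$ elements, that is, if and only if $s\in\{s_1,\ldots,s_k\}$. For $j\leq k$, we have $V_k(s_j)=0$ if and only if $X_0=x_j$ or $|\{x_1,\ldots,x_{j-1},X_0\}|=k$, that is, if and only if $j=\min\{k,D\}$. This proves (a) for $t=0$, hence for all $t$. By stationarity, for any $F$ and $g$,
\begin{align*}
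\E F(X_0,X_{T_k})&=\sum_{t\geq1}\E\big(F(X_{-t},X_0)\mathbf 1_{\{V_k(-t)=0\}}\big)=\E F(x_{\min\{k,D\}},X_0),\\
\E\sum_{t=0}^{T_k-1}g(X_t)&=\sum_{t\geq0}\E\big(g(X_{-1})\mathbf 1_{\{V_k(-t-1)\geq0\}}\big)=k\,\E g(X_{-1}).\qedhere
\end{align*}
\end{proof}

The weights \eqref{eq:w} satisfy $\sum_{k\geq2}(k+1)w_k\leq\frac{(H-1)+1}{2H}=\frac12$. Consequently,
\begin{equation}\label{eq:weights}
\sum_k(k-1)w_k\leq\frac12,\qquad\sum_kkw_k\leq\frac32,\qquad w_1-\sum_{k\geq2}kw_k\geq\frac12.
\end{equation}
We can now verify the qualitative assertions of Theorem \ref{thm:cache}.

\begin{enumerate}
\item[(1)] \emph{$\cache(M)$ is ergodic}, since $\cache(M)\geq\frac12I+\frac14M$ entrywise ($\Lambda_1(M)=M$).

\item[(2)] \emph{$\cache$ is admissible with cost at most $1$.} With probability $1/2$, repeat the current state. Otherwise draw $k$ from $w$, follow the trajectory until the rule \eqref{eq:T} stops, and write the state reached. By the strong Markov property this simulates $\cache(M)$. By Lemma \ref{lem:cache} and \eqref{eq:weights}, $\pi$ is preserved and $\E_\pi N_n\leq3n/4$.

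\item[(3)] \emph{$\cache$ preserves reversibility.} For $i\neq j$, the number $\pi(i)\Lambda_k(M)(i,j)$ is the sum of the stationary probabilities of the words from $i$ to $j$ that have exactly $k+1$ distinct letters and contain each of $i$ and $j$ once. This description is symmetric under reversal of words.

\item[(4)] \emph{$\cache$ is injective, with a stable inverse.} Let $\|G\|_{1,\pi}=\sum_{i,j}\pi(i)|G(i,j)|$. For every $M'\in\Mirr$,
\begin{equation}\label{eq:lip}
\tfrac14\|M-M'\|_{1,\pi}\leq\|\cache(M)-\cache(M')\|_{1,\pi}\leq\tfrac34\|M-M'\|_{1,\pi}.
\end{equation}
Indeed, start $M$ and $M'$ at a common state drawn from $\pi$, and couple each step maximally while they agree. Let $g(i)$ be the total variation distance between their $i$th rows. They separate by time $T_k$ with probability at most $\E\sum_{t=0}^{T_k-1}g(X_t)$. Lemma \ref{lem:cache}(c) therefore gives $\|\Lambda_k(M)-\Lambda_k(M')\|_{1,\pi}\leq k\|M-M'\|_{1,\pi}$, and \eqref{eq:lip} follows from \eqref{eq:weights} and $\Lambda_1(M)=M$.
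\end{enumerate}

\begin{example}\label{ex:cycle}
Let $S$ be the cyclic shift $i\mapsto i+1\pmod d$ and $M_\eps=(1-\eps)I+\eps S$, where $0<\eps\leq1$. These matrices are normal, so $\sigma(M_\eps)=2\eps\sin(\uppi/d)$, while $\gammaps(\lazy_{1/2}(M_\eps))$ has order $\eps/d^2$. On the other hand, $\Lambda_k(M_\eps)=(1-\eps)I+\eps S^k$. The rule thus produces jumps of length $k$ whatever the value of $\eps$, and $\gammaps(\cache(M_\eps))$ has order $\eps/(d\ln d)$.
\end{example}

\section{Main results}\label{sec:main}

\subsection{The pseudo spectral gap of the cache version}\label{sec:upper}

Throughout this subsection $M\in\Mirr$ and $P=\sum_kw_k\Lambda_k(M)$, so that $\cache(M)=\lazy_{1/2}(P)$. We show that $P$ is sectorial with a logarithmic constant and that $\sigma(P)$ is at least a constant multiple of $\sigma(M)$.

\begin{lemma}\label{lem:sector}
The chain $P$ is $10H$-sectorial.
\end{lemma}

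\begin{proof}
We use the notation of Section \ref{sec:cache}. For complex $a,b$ let $a\times b=\im(\bar ab)$. This product is antisymmetric and real bilinear, and $|a\times b|\leq|a||b|$. Fix $f$, put $y=f(X_0)$, and for $k\in[d]$ define
$$u_k=\frac1k\sum_{j=1}^kf(x_j),\qquad\Delta_k=\frac{y-f(x_{\min\{k,D\}})}k,\qquad h_k=\frac1{k(k+1)}\sum_{j=1}^kj\Delta_j.$$
Note that $\Delta_k=0$ for $k\geq D$. Let $B=\E\sum_k|\Delta_k|^2$. By Lemma \ref{lem:cache}(b), $(f(X_0),f(X_{T_k}))$ has the law of $(y-k\Delta_k,y)$. Hence
\begin{equation}\label{eq:reim}
\re\ip{(I-P)f}f=\frac12\sum_kw_kk^2\,\E|\Delta_k|^2\geq\frac B{4H},\qquad\im\ip{Pf}f=\sum_kkw_k\,\E(y\times\Delta_k).
\end{equation}
The nonnegative matrix that takes $(\Delta_j)$ to $(h_k)$ has row sums $1/2$ and column sums at most $1$. By the Cauchy--Schwarz inequality we obtain the Hardy-type bound
\begin{equation}\label{eq:hardy}
\sum_k|h_k|^2\leq\frac12\sum_k|\Delta_k|^2.
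\end{equation}
On the event $k<D$ we have $f(x_j)=y-j\Delta_j$ for all $j\leq k+1$, and so
\begin{equation}\label{eq:miss}
y=u_k+(k+1)h_k,\qquad u_k-u_{k+1}=\Delta_{k+1}-h_k.
\end{equation}

We first bound $a_k=\E(u_k\times\Delta_k)$. Reading $X_0$ moves $x_D$ to the front of the recency list, which changes each $u_k$ to $u_k+\Delta_k$. By stationarity,
$$\E\big((u_k+\Delta_k)\times(u_{k+1}+\Delta_{k+1})-u_k\times u_{k+1}\big)=0\qquad(1\leq k<d).$$
Adding this to $a_k-a_{k+1}$ and expanding gives
\begin{align*}
a_k-a_{k+1}&=\E\big((u_k-u_{k+1})\times(\Delta_k+\Delta_{k+1})+\Delta_k\times\Delta_{k+1}\big)\\
&=\E\big((\Delta_k+\Delta_{k+1})\times h_k\big).
\end{align*}
In the last step, the two integrands agree on $\{k<D\}$ by \eqref{eq:miss}, and both vanish on $\{k\geq D\}$. Since $a_d=0$, summation and \eqref{eq:hardy} yield
$$|a_k|\leq\E\sum_{j=1}^{d-1}(|\Delta_j|+|\Delta_{j+1}|)|h_j|\leq\sqrt2\,B\qquad\text{for every }k.$$

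By \eqref{eq:miss} again, $\E(y\times\Delta_k)=a_k+(k+1)\E(h_k\times\Delta_k)$. The last term vanishes for $k=1$, and for $k\geq2$ we have $k(k+1)w_k\leq3/(4H)\leq1/2$. Thus \eqref{eq:weights}, \eqref{eq:reim} and \eqref{eq:hardy} give
\[
|\im\ip{Pf}f|\leq\frac32\sqrt2\,B+\frac{B}{2\sqrt2}\leq\frac52B\leq10H\re\ip{(I-P)f}f.\qedhere
\]
\end{proof}

Long jumps could conceivably lower the singular value gap, by skipping the visits of $M$ to some set. To rule this out, let $k_0,k_1,\ldots$ be iid with law $w$ and independent of $X$. Put $\tau_0=0$ and $\tau_{n+1}=V_{k_n}(\tau_n)$, so that $(X_{\tau_n})$ is a trajectory of $P$. For every $t\geq1$, Lemma \ref{lem:cache}(a) gives
\begin{equation}\label{eq:skip}
\PP(t\notin\{\tau_n\}\mid X)=\sum_{s=0}^{t-1}\PP(s\in\{\tau_n\}\mid X)\sum_kw_k\mathbf 1_{\{V_k(s)>t\}}\leq\sum_k(k-1)w_k\leq\frac12.
\end{equation}

\begin{lemma}\label{lem:sigma}
We have $\sigma(M)\leq8\cdot10^4\,\sigma(P)$.
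\end{lemma}

\begin{proof}
Take $t$ and $A$ from Lemma \ref{lem:sets}(a), applied to $P$. Condition on a trajectory $X$ that starts in $A$ and first leaves it at a time $t'\leq t$. By \eqref{eq:skip}, with probability at least $1/2$ there is $n$ with $\tau_n=t'$, and then $n\leq t$. Therefore $1-p_M(A,t)\leq2(1-p_P(A,t))\leq1/4$. By Lemma \ref{lem:sets}(b), $\sigma(M)\leq8/(t+1)\leq8\cdot10^4\sigma(P)$.
\end{proof}

\paragraph{Proof of Theorem \ref{thm:cache}}
The qualitative assertions are (1)--(4) of Section \ref{sec:cache}. By Lemmas \ref{lem:gp}, \ref{lem:sector} and \ref{lem:sigma},
$$\gammaps(\cache(M))\geq\frac{\sigma(M)}{8\cdot10^4\cdot64\,(10H+2)},$$
and $H\leq1+\ln d$. \qed

\subsection{The benchmark and the loss of laziness}

\paragraph{Proof of Theorem \ref{thm:bench}}
Take $t$ and $A$ from Lemma \ref{lem:sets}(a), applied to $M$, and let $n=\lfloor(t+1)/(8C)\rfloor$. Since $\pi(A)$ may be tiny, we apply the cost bound to a different chain. Let $M'(i,j)$ be the probability that $M$, started at $i$, makes its first visit to $A$ at a positive time in the state $j$. Then $M'\geq M$ on $A\times A$, and $\pi_A$ is the unique stationary distribution of $M'$. Hence the stationary distributions of the irreducible chains $(1-\eta)M'+\eta J$ tend to $\pi_A$ as $\eta\to0$. For each of these chains, started from stationarity, Markov's inequality gives $\PP(N_n>t)\leq1/8$. This event depends only on the seed and $X_0,\ldots,X_t$, so the bound passes to $M'$ started from $\pi_A$. A word with letters in $A$ is at most as likely under $M$ as under $M'$. Thus, under $M$,
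$$\PP_{\pi_A}(X_0,\ldots,X_t\in A,\ N_n>t)\leq1/8.$$
By Lemma \ref{lem:seen}, $\PP_{\pi_A}(Y_n\in A)\geq7/8-1/8=3/4$. For $h=\mathbf 1_A-\pi(A)$ we get
$$\ip{\varphi(M)^nh}h\geq\tfrac34\pi(A)-\pi(A)^2\geq\tfrac14\|h\|^2.$$
Writing $\gamma=\gammaps(\varphi(M))\leq1$, we deduce from \eqref{eq:decay} that $n\gamma\leq1+\ln16<4$. So $\gamma\leq5/(n+1)\leq40C/(t+1)\leq4\cdot10^5C\sigma(M)$.

For the second assertion, fix $r=\lceil4/\sigma(M)\rceil\leq6/\sigma(M)$ and define $\varphi(Q)=(1-1/r)I+r^{-2}\sum_{s=0}^{r-1}Q^s$ for $Q\in\Mirr$. This map is admissible with uniform cost at most $1$. By \eqref{eq:decay}, $\|\varphi(M)\|_0\leq1-1/(2r)$, whence $\gammaps(\varphi(M))\geq1/(2r)\geq\sigma(M)/12$. \qed

\paragraph{Proof of Theorem \ref{thm:lazy}}
The edge measure $\pi(i)M(i,j)$ is a circulation, so it is a nonnegative combination of directed cycles of lengths $\ell\leq d$. By the discrete Fourier transform, each cycle contributes to $\ip{(I-M)f}f$ a nonnegative combination of the numbers $1-e^{2\uppi\ii j/\ell}$, $0<j<\ell$. For these numbers $|\im|/\re=|\cot(\uppi j/\ell)|\leq d$. Thus $M$ is $d$-sectorial, and the first assertion follows from Lemma \ref{lem:gp}.

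Now let $\varphi$ have uniform cost at most $C$. We examine the chains $M_\eps$ of Example \ref{ex:cycle} as $\eps\to0$. Fix a state $i$. For $s,u\geq0$, let $a(s)$ be the probability, over the seed, that $N_1>s$ when $X_0=\cdots=X_s=i$. Let $a(s,u)\leq a(s)$ be the probability that $N_1>s+1+u$ when, in addition, $X_{s+1}=\cdots=X_{s+1+u}=i+1$. Apply the cost bound to a chain on the directed cycle that leaves $i$ with probability $p$ and leaves $i+1$ with probability $q$:
$$\sum_s(1-p)^sa(s)+\sum_{s,u}(1-p)^sp(1-q)^ua(s,u)\leq\E_iN_1\leq C.$$
Letting $p\to0$ gives $\sum_sa(s)\leq C$. Taking $p=1/L$ for an integer $L\geq2$ and letting $q\to0$ gives $\sum_{s<L}\sum_ua(s,u)\leq eCL$.

Under $M_\eps$, the simulator reads at least one change of state before writing $Y_1$ with probability at most $\eps\sum_sa(s)\leq C\eps$. With $L=\lceil\eps^{-1/2}\rceil$, it reads at least two with probability
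$$\eps^2\sum_{s,u}(1-\eps)^{s+u}a(s,u)\leq eCL\eps^2+\eps\sum_{s\geq L}a(s)=o(\eps).$$
Put $R=\varphi(M_\eps)$. By Lemma \ref{lem:seen}, $R(i,i+1)\leq C\eps$ and all other off-diagonal entries are $o(\eps)$. As $R$ is doubly stochastic, the entries $R(i,i+1)$ agree up to $o(\eps)$. Hence $R=I+\eps\beta(S-I)+o(\eps)$ for some $\beta=\beta(\eps)\in[0,C]$.

Let $f(j)=e^{2\uppi\ii j/d}$ and $\lambda=1+\eps\beta(e^{2\uppi\ii/d}-1)$. For small $\eps$ we have $|\lambda|\leq1$, so $\|R^kf-\lambda^kf\|\leq k\|Rf-\lambda f\|$, where $\|Rf-\lambda f\|=o(\eps)$. Uniformly in $k$,
$$\frac{1-\|R^k\|_0^2}k\leq\frac{2(1-\|R^kf\|)}k\leq2(1-|\lambda|)+o(\eps)\leq4C\eps\sin^2(\uppi/d)+o(\eps).$$
Since $\sigma(M_\eps)=2\eps\sin(\uppi/d)$, we conclude that $\loss(\varphi)\geq1/(2C\sin(\uppi/d))\geq d/(7C)$. \qed

\subsection{The logarithm is necessary}

We hide a cyclic motion by permuting the states at random, so that a short trajectory looks like independent uniform samples. The simulator then cannot tell how long a revolution takes, and has to pay separately for each dyadic scale.

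\paragraph{Proof of Theorem \ref{thm:lower}}
Let $\rho=\loss(\varphi)<\infty$. Since $\sigma(J)=1$, we have $\rho\geq1$, and we may assume that $d$ exceeds a universal constant. The map $\psi(M)=\varphi(M)^{\lceil3\rho\rceil}$ is admissible with cost at most $\mu=4C\rho$. By \eqref{eq:decay},
\begin{equation}\label{eq:half}
\|\psi(M)^n\|_0\leq1/2\qquad\text{whenever }n\sigma(M)\geq1.
\end{equation}
From now on, $Y_n$ and $N_n$ refer to the simulator of $\psi$. We have to show that $\mu\geq c\ln d$, so we may assume $\mu\leq\ln d$.

\emph{Step 1: two experiments.} Fix a power of two $\ell$ with $2\leq\ell\leq d^{1/100}$, and let $s=\lfloor d/\ell\rfloor$, $n=8\ell$ and $\eps=d^{-1/10}$. For a bijection $\theta\colon[d]\to\Z/d\Z$, let $M_\theta(i,j)=1/s$ if $\theta(j)-\theta(i)\in\{1,\ldots,s\}$, and $M_\theta(i,j)=0$ otherwise. This chain is irreducible and doubly stochastic, and a computation given in Section \ref{app:circ} shows that
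\begin{equation}\label{eq:circ}
\sigma(M_\theta)\geq s/(4d)\geq1/n.
\end{equation}
In the \emph{real experiment}, $\theta$ is uniformly random, $X$ is a stationary trajectory of $M_\theta$, and $U_r=\theta(X_r)-\theta(X_{r-1})\in\{1,\ldots,s\}$. In the \emph{ideal experiment}, $X$ is a stationary trajectory of $J$, and the $U_r$ are iid uniform on $\{1,\ldots,s\}$ and independent of $X$. We write $\E$ and $\E^\circ$ for the respective expectations. For a function $z_\theta$ on $[d]$ that may depend on $\theta$, let $\|z_\theta\|_*^2=\E|z_\theta(X_0)|^2$.

\emph{Step 2: comparing the experiments.} Let $Z\in[0,1]$ be a function of the seed, $X_0$ and $(X_r,U_r)_{1\leq r\leq N_n}$. Put $z_\theta(i)=\E(Z\mid\theta,X_0=i)$ and $z(i)=\E^\circ(Z\mid X_0=i)$. We claim that
\begin{equation}\label{eq:replica}
\|z_\theta-z\|_*\leq\eps.
\end{equation}
Let $t=\lceil d^{1/4}\rceil$ and $Z'=Z\mathbf 1_{\{N_n\leq t\}}$, with corresponding functions $z'_\theta$ and $z'$. The differences $z_\theta-z_\theta'$ and $z-z'$ take values in $[0,1]$ and, by the cost bound, have mean at most $\mu n/t$. So each has norm at most $\sqrt{\mu n/t}$. Next, perform two runs of $t$ steps, with separate seeds, that are independent given $\theta$ and $X_0$. Then
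$$\|z'_\theta-z'\|_*^2=\E\big((Z'_1-z'(X_0))(Z_2'-z'(X_0))\big).$$
The same expectation for two ideal runs from a common $X_0$ is zero. In the real runs, the $2t+1$ positions $\theta(X_r)$ are independent of $\theta$, and any two coincide with probability at most $1/s$. Given that they are distinct, the states form a uniform tuple of distinct elements, independently of the increments. The joint laws of the states and increments in the two experiments are therefore within total variation distance $\binom{2t+1}2(1/s+1/d)\leq6t^2/s$. Altogether,
$$\|z_\theta-z\|_*\leq2\sqrt{\mu n/t}+\sqrt{12t^2/s}=O\big(d^{-0.12}\sqrt{\ln d}\big),$$
which proves \eqref{eq:replica}.

\emph{Step 3: the fluctuation of the phase.} In the real experiment, let $\xi_b\in[0,1)$ be the fractional part of $(\theta(Y_b)-\theta(Y_{b-1}))/d$. By Lemma \ref{lem:seen}, there is a least $r\leq N_1$ with $X_r=Y_1$, and $\xi_1$ is the fractional part of $(U_1+\cdots+U_r)/d$. We use this formula to define $\xi_1$ in the ideal experiment as well. In both, $\xi_1\leq\min\{1,N_1/\ell\}$. Put
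$$v_\ell=\E^\circ\min\{1,N_1/\ell\}^2,\qquad g(i)=\E^\circ(\xi_1\mid X_0=i),\qquad\bar g=\E^\circ\xi_1,$$
and $g_\theta(i)=\E(\xi_1\mid\theta,X_0=i)$. Then $\|g-\bar g\|^2\leq\E^\circ(\xi_1-\bar g)^2\leq v_\ell$, and \eqref{eq:replica} gives $\E(\xi_1-\bar g)^2\leq v_\ell+\eps$.

Write $R_\theta=\psi(M_\theta)$ and $W=\psi(J)$. By \eqref{eq:half}, $\|W\|_0\leq1/2$. For $0\leq b\leq n-2$, the Markov property of $Y$ given $\theta$ yields
$$\E\big((\xi_1-\bar g)(\xi_{b+2}-\bar g)\big)=\E\big((\xi_1-\bar g)\,(R_\theta^bg_\theta-\bar g)(Y_1)\big).$$
Decompose
$$R_\theta^bg_\theta-\bar g=R_\theta^b(g_\theta-g)+(R_\theta^bg-W^bg)+W^b(g-\bar g).$$
The first two terms have $\|\cdot\|_*$-norm at most $\eps$, by \eqref{eq:replica} with $Z=\xi_1$ and $Z=g(Y_b)$, respectively. The third has norm at most $2^{-b}\sqrt{v_\ell}$. Since $Y_1$ is uniform given $\theta$ and $|\xi_1-\bar g|\leq1$, the Cauchy--Schwarz inequality bounds the last expectation by $2\eps+2^{-b}(v_\ell+\eps)$. The sequence $(\xi_b)$ is stationary, so $\Xi=\sum_{b=1}^n(\xi_b-\bar g)$ satisfies
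\begin{equation}\label{eq:var}
\E\,\Xi^2\leq5nv_\ell+9n^2\eps.
\end{equation}

\emph{Step 4: summing over the scales.} The function $F_\theta(i)=e^{2\uppi\ii\theta(i)/d}$ has mean zero and norm one. By \eqref{eq:half} and \eqref{eq:circ},
$$\frac12\geq|\E\ip{R_\theta^nF_\theta}{F_\theta}|=|\E e^{2\uppi\ii\Xi}|\geq1-2\uppi^2\,\E\,\Xi^2.$$
Hence $\E\,\Xi^2\geq1/40$. As $n^2\eps\leq64d^{-0.08}$, inequality \eqref{eq:var} gives $\ell v_\ell\geq1/2000$ for large $d$. The law of $N_1$ in the ideal experiment does not depend on $\ell$. Moreover, for every $N\geq0$, the sum of $\ell\min\{1,N/\ell\}^2$ over all powers of two is at most $4N$. Therefore
$$\frac1{2000}\Big\lfloor\frac{\log_2d}{100}\Big\rfloor\leq\sum_\ell\ell v_\ell\leq4\,\E^\circ N_1\leq4\mu=16C\rho,$$
as required. \qed

\section{The cost of the cache version from an arbitrary state}\label{sec:cost}

In inference problems the trajectory usually starts from an arbitrary state. Theorems \ref{thm:lazy} and \ref{thm:cache} show that $\cache$ cannot have uniform cost bounded independently of $d$. The extra cost is, however, paid only once. Let $\thit(M)$ be the maximal expected hitting time of one state from another.

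\begin{lemma}\label{lem:start}
For every $M\in\Mirr$, $i\in[d]$ and $n\geq1$, the simulator of $\cache$ satisfies
$$\E_iN_n\leq\tfrac34n+3\,\thit(M).$$
\end{lemma}

\begin{proof}
Let $P$ and $(\tau_b)$ be as in Section \ref{sec:upper}, and let $T$ be the time at which $X$ hits a given state. The first $b$ with $\tau_b\geq T$ is at most $T$, and by \eqref{eq:skip} it satisfies $\tau_b=T$ with probability at least $1/2$. Restarting at $\tau_b$ otherwise, we obtain $\thit(P)\leq\thit(M)+\thit(P)/2$. So $R=\cache(M)$ has $\thit(R)=2\thit(P)\leq4\thit(M)$.

Run $R$ from $x$ until its first visit to $x$ at or after time $n$. The expected number of visits to $x$ before this stopping time is $\pi(x)$ times its expectation \citep[Lemma 10.5]{levin}. Consequently,
$$\sum_{b<n}R^b(i,x)\leq\sum_{b<n}R^b(x,x)\leq\pi(x)(n+\thit(R)).$$
Multiply by $\E_xN_1$, sum over $x$ and use $\E_\pi N_1\leq3/4$.
\end{proof}

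\begin{remark}
Any procedure whose guarantee requires a lower bound on the pseudo spectral gap may now be run on $\cache(M)$ with the bound $c\,\sigma(M)/\ln d$, and Lemma \ref{lem:start} converts its sample size to observed steps. Parameters that depend only on $\pi$, such as the minimum stationary probability, need no pulling back. For the transition matrix, \eqref{eq:lip} loses only a constant factor in the $\pi$-weighted norm; we do not claim this for the infinity norm used by \citet{fried}. Nor do we claim new minimax rates for particular problems, where a direct analysis in terms of $\sigma(M)$ may be available, as it is for empirical averages \citep[Theorem 1.2]{chatterjee}. Our results determine what the reduction itself can achieve.
\end{remark}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:sets}}

(a) Write $\sigma=\sigma(P)$. Since $P$ is real, there is a real $f\in\ell^2_0$ with $\|f\|=1$ and $\|(I-P)f\|=\sigma$. Along a stationary trajectory of $P$,
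$$f(X_s)-f(X_0)=\sum_{r=0}^{s-1}\big(f(X_{r+1})-Pf(X_r)\big)-\sum_{r=0}^{s-1}(I-P)f(X_r).$$
The first sum is a martingale whose increments have variance $1-\|Pf\|^2\leq2\sigma$. By Doob's inequality, $Z=\max_{0\leq s\leq t}|f(X_s)-f(X_0)|$ satisfies
$$(\E Z^2)^{1/2}\leq2\sqrt{2t\sigma}+t\sigma\leq0.03.$$
Let $m$ be a median of $f$. Then $\|f-m\|\geq1$. After changing signs if necessary, $g=(f-m)_+$ satisfies $\|g\|^2\geq1/2$ and $\pi(g>0)\leq1/2$. Since $g(X_s)\geq(g(X_0)-Z)_+$ for $s\leq t$,
$$\E\min_{0\leq s\leq t}g(X_s)^2\geq\|g\|^2-2\,\E(g(X_0)Z)\geq\|g\|^2-0.06\|g\|\geq0.9\|g\|^2.$$
With $A_u=\{g^2>u\}$, this reads $\int_0^\infty\PP(X_0,\ldots,X_t\in A_u)\,du\geq0.9\int_0^\infty\pi(A_u)\,du$. Some nonempty $A_u$ therefore has the required property.

(b) Let $h=\mathbf 1_A-\pi(A)$. For $0\leq s\leq t$ we have $\ip{P^sh}h\geq\frac34\pi(A)-\pi(A)^2\geq\frac14\|h\|^2$. Summing over $s$ and using \eqref{eq:decay} gives $(t+1)/4\leq2/\sigma(P)$. \qed

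\subsection{Proof of Lemma \ref{lem:gp}}

Regard $R=\lazy_{1/2}(P)$ as an operator on $\ell_0^2$. Take $|z|=1$ and a unit vector $f\in\ell^2_0$, and put $\eta=\|(zI-R)f\|$ and $q=\ip{Rf}f$. Then $|q-z|\leq\eta$. Since $|2q-1|\leq1$, we have $|q|^2\leq\re q$, and so $\re(1-q)\leq1-|q|^2\leq2\eta$. The sector condition gives $|1-q|\leq2(K+1)\eta$. Therefore
$$\tfrac12\sigma(P)\leq\|(I-R)f\|\leq|1-z|+\eta\leq(2K+4)\eta.$$
With $\delta=\sigma(P)/(4K+8)\in(0,1)$, it follows that $R$ has spectral radius less than one and that $\|(I-zR)^{-1}\|_0\leq1/\delta$ on the unit circle. For $r=1-\delta$, the identity
$$(I-zR)^{-1}=\big(I+\delta zR(I-zR)^{-1}\big)(I-rzR)^{-1}$$
shows that $\|(I-zR)^{-1}f\|\leq2\|(I-rzR)^{-1}f\|$. Squaring, integrating over the circle and using Parseval's identity, we get
$$\sum_{n\geq0}\|R^nf\|^2\leq4\sum_{n\geq0}r^{2n}\|R^nf\|^2\leq\frac4\delta.$$
The terms on the left are nonincreasing, so $\|R^n\|_0^2\leq1/2$ for $n=\lfloor8/\delta\rfloor$. Hence $\gammaps(R)\geq1/(2n)\geq\delta/16$. \qed

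\subsection{Proof of inequality \eqref{eq:circ}}\label{app:circ}

Up to relabelling, $M_\theta$ is circulant, hence normal. Thus $\sigma(M_\theta)$ is the least value of $|1-\lambda|$ over the eigenvalues
$$\lambda=\frac1s\sum_{u=1}^se^{\ii u\omega}=e^{\ii(s+1)\omega/2}\,\frac{\sin(s\omega/2)}{s\sin(\omega/2)},\qquad\omega=\frac{2\uppi j}d,\quad1\leq j\leq d/2,$$
the remaining nontrivial eigenvalues being their conjugates. Here $s\geq2$, as $d$ is large. If $s\omega>\uppi$, then $|\lambda|\leq1/(s\sin(\uppi/(2s)))\leq1/\sqrt2$, so $|1-\lambda|\geq1/4$. If $s\omega\leq\uppi$, then $(s+1)\omega/2\leq3\uppi/4$. Using $\sin x\geq x/4$ on $[0,3\uppi/4]$ and $\sin(s\omega/2)\geq s\omega/\uppi$, we obtain $\im\lambda\geq s\omega/(4\uppi)\geq s/(2d)$. In both cases $|1-\lambda|\geq s/(4d)\geq1/(8\ell)$. \qed

\end{document}
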